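# Bayesian isotonic density regression when the distribution functions touch

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A standard way to impose stochastic ordering on a mixture of normal regressions is to make every component mean nondecreasing. This article shows that the restriction can slow convergence even though the ordering is true. The prior is a restricted dependent Dirichlet process mixture with gamma precisions, fixed hyperparameters and spline means having random numbers of knots. The true densities are infinitely smooth with regular tails. If the derivative of the conditional quantile in the predictor vanishes quadratically at one quantile level, the posterior Hellinger error is $n^{-1/3+o(1)}$. If it vanishes quadratically at a single interior point and the predictor is continuous, the error is $n^{-7/18+o(1)}$. Without the restriction the error is at most $n^{-2/5+o(1)}$, and the exponent approaches $1/2$ as the spline degree grows. In the first case, heavier-tailed precisions recover the unrestricted bound, whereas a common gamma precision with splines of degree at least two gives an explicit posterior bias of order $n^{-1/3}$.

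*Some key words:* Conditional density estimation; Dependent Dirichlet process; Posterior bias; Posterior contraction; Quantile regression; Stochastic ordering.

## 1. INTRODUCTION

An exposure that can only increase a response need not increase every quantile of it. Some quantile may be unaffected, or may respond with zero slope at some dose. The conditional distributions are then stochastically ordered but lie on the boundary of the constraint, which is where one expects the constraint to be most informative. This article asks how a Bayesian mixture model for ordered densities behaves there.

Hoff (2003) constructed priors for finitely many ordered distributions from a Dirichlet process with ordered atoms, and Dunson & Peddada (2008) smoothed such priors with a normal kernel. Wang & Dunson (2011) treated a continuous predictor by mixing normal regressions with nondecreasing means, with improved efficiency as a motivation. They proved that these mixtures are ordered, and that without the kernel every ordered family is a mixture over nondecreasing functions. With the kernel, however, ordering the mixing measures is more restrictive than ordering the mixtures. The difference vanishes with the bandwidth, but its effect on the posterior does not appear to have been examined.

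For unconstrained mixtures the theory is well developed. Kruijer et al. (2010), building on Rousseau (2010), corrected the mixing density so that a normal mixture approximates a smooth density to arbitrarily high order in the bandwidth. Shen et al. (2013) used this idea for Dirichlet process mixtures; with a gamma prior on the precision their univariate rate for smoothness $\beta$ is $n^{-\beta/(2\beta+2)}$, up to logarithms. Norets & Pati (2017) obtained adaptive rates for conditional densities. In these results the exponent tends to $1/2$ with the smoothness. Location-scale mixtures were studied by Canale & De Blasi (2017) and Naulet & Rousseau (2017). Under stochastic ordering, Mösching & Dümbgen (2020) gave rates for unsmoothed estimators of distribution and quantile functions, to which the present difficulty does not apply.

We show that the exponent for the restricted mixture stays below $1/2$ at infinitely smooth densities whose distribution functions touch, and we determine it by matching upper and lower bounds. It depends on the geometry of the contact. For a common precision and quadratic contact at one quantile level we also find the limiting precision and bias, with their constants. The closest precedent is in approximation theory: de Boor & Daniel (1974) showed that splines with nonnegative B-spline coefficients may approximate a nonnegative function only to second order. Lower bounds on contraction rates were developed by Castillo (2008) for Gaussian process priors, and posterior bias for linear functionals of a density was exhibited in other models by Rivoirard & Rousseau (2012).

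## 2. STOCHASTICALLY ORDERED DENSITIES WITH CONTACT

### 2.1. The restricted and unrestricted priors

Let $(x_i,y_i)$ $(i=1,\ldots,n)$ be independent, with $x_i$ drawn from a nondegenerate distribution $\nu$ on $[0,1]$. The model for the conditional density is

$$
f_x(y)=\sum_{h=1}^\infty p_h\tau_h^{1/2}\phi[\tau_h^{1/2}\{y-\mu_h(x)\}],\qquad p_h=V_h\prod_{l<h}(1-V_l), \tag{1}
$$

with distribution function $F_x$. Here $\phi$ and $\Phi$ are the standard normal density and distribution function, $V_h\sim\mathrm{Be}(1,\alpha)$, $\tau_h\sim\mathrm{Ga}(a_\tau,b_\tau)$ with rate $b_\tau$, and

$$
\mu_h(x)=\beta_{h0}+\sum_{l=1}^{k_h+d-1}\beta_{hl}b_l(x). \tag{2}
$$

The $b_l=\sum_{j\ge l}B_j$ are the monotone splines of Ramsay (1988), where $B_0,\ldots,B_{k_h+d-1}$ are the B-splines of degree $d\ge1$ on $k_h$ equal subintervals of $[0,1]$, with repeated boundary knots. The intercept is normal, $\beta_{hl}\sim\pi_0\delta_0+(1-\pi_0)\mathrm{Exp}(\lambda)$ for $l\ge1$ with $\pi_0<1$, and $k_h$ is geometric on the positive integers. All draws are independent.

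We call this the restricted prior. The unrestricted prior is the same except that the $\beta_{hl}$ $(l\ge1)$ receive independent random signs.

The restricted prior differs from that of Wang & Dunson (2011) in two respects. The hyperparameters are fixed, and each mean has a random number of knots, so that the error of a fixed basis is not confused with the effect of the constraint. Remark 1 and § 5 return to their hyperpriors and fixed basis.

### 2.2. Contact

Let the true conditional densities $g=(g_x)$ be positive on the real line, with distribution functions $G_x$, and put $q(x,z)=G_x^{-1}\{\Phi(z)\}$. Stochastic ordering means that $\partial_xq\ge0$.

*Assumption* 1. The function $q$ is infinitely differentiable on $[0,1]\times\mathbb R$ and $\partial_zq>0$. Each partial derivative of $q$, and also $1/\partial_zq$, is bounded in absolute value by a polynomial in $|z|$.

*Assumption* 2. For an integer $m\ge1$, an index $\iota\in\{0,1\}$ and constants $x_0$, $z_0$ and $C$,

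$$
\frac{\omega^{2m}}{C(1+|z|)^{C}}\le\partial_xq(x,z)\le C(1+|z|)^C\omega^{2m},\qquad \omega=\{\iota(x-x_0)^2+(z-z_0)^2\}^{1/2}. \tag{3}
$$

If $\iota=1$, then $0<x_0<1$ and near $x_0$ the distribution $\nu$ has a density bounded away from zero and infinity.

Write $p_*=\Phi(z_0)$, $y_0=q(x_0,z_0)$ and

$$
\kappa=4m+3\iota .
$$

When $\iota=0$, the $p_*$-quantile equals $y_0$ for every $x$, and all the $G_x$ are tangent there. An example with $m=1$ is the linear quantile regression

$$
q(x,z)=z+xz^2/(1+z^2). \tag{4}
$$

When $\iota=1$, every quantile is strictly increasing, and one of them has zero slope at one predictor value. Adding $(x-1/2)^3$ to (4) gives an example.

### 2.3. Approximation error

Let $d_H^2(f,g)=\iint(f_x^{1/2}-g_x^{1/2})^2\,dy\,d\nu(x)$. Let $\mathcal M_\sigma$ contain all mixtures of normal regressions whose weights do not depend on $x$, whose means are nondecreasing functions and whose precisions are constants at most $\sigma^{-2}$.

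THEOREM 1. *Under Assumptions 1 and 2, there is $c>0$ such that $d_H(f,g)\ge c\sigma^{\kappa/2}$ for all small $\sigma$ and all $f\in\mathcal M_\sigma$.*

To see why, take $\iota=0$ and $m=1$. For $f\in\mathcal M_\sigma$ and $x<x'$, the difference $F_x-F_{x'}$ is the convolution of a nonnegative function with $N(0,\sigma^2)$. The true difference is locally a multiple of $(y-y_0)^2$, whose deconvolution $(y-y_0)^2-\sigma^2$ is negative near $y_0$. An error of order $\sigma^2$ therefore remains, however many components are used. All proofs are in the Appendix.

## 3. POSTERIOR CONTRACTION

Let $\Pi_n$ denote the posterior. Limits of posterior probabilities are in probability under $g$. When $\iota=0$, we also consider the trend $\Theta(f)=\mathrm{cov}_f\{x,1(y>y_0)\}$. Its true value is zero, and the sample covariance estimates it at rate $n^{-1/2}$.

THEOREM 2. *Suppose that Assumptions 1 and 2 hold and that the restricted prior is used with $d\ge m$. Let $\epsilon_n=n^{-\kappa/(2\kappa+4)}$. For every $\delta>0$:*

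(a) *$\Pi_n\{n^{-\delta}\epsilon_n\le d_H(f,g)\le n^{\delta}\epsilon_n\}\to1$, and the posterior mean $\hat f$ satisfies $d_H(\hat f,g)\ge n^{-\delta}\epsilon_n$ with probability tending to one;*

(b) *if $\iota=0$, then $\Pi_n\{n^{-\delta}\epsilon_n\le\Theta(f)\le n^{\delta}\epsilon_n\}\to1$.*

For $\iota=0$ the exponent is $m/(2m+1)$. Quadratic contact gives $1/3$ when $\iota=0$ and $7/18$ when $\iota=1$, for every spline degree. By part (b), the posterior reports a trend at $y_0$ that is absent from the truth and is of larger order than the sampling error.

The exponent balances a loss of about $n\sigma^\kappa$ in loglikelihood against a log prior cost of about $\sigma^{-2}$ for a component of width $\sigma$. To attain this balance one must avoid paying that cost many times. The proof uses components whose widths are proportional to their distance from the contact, down to a smallest width, so that their number is an arbitrarily small power of $n$.

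The next theorem shows that the loss requires both the restriction and the contact.

THEOREM 3. *Suppose that Assumption 1 holds and let $\bar\epsilon_n=n^{-(d+1)/(2d+3)}$. Then $\Pi_n\{d_H(f,g)\le n^\delta\bar\epsilon_n\}\to1$ for every $\delta>0$ in each of the following cases:*

(a) *the prior is unrestricted;*

(b) *the prior is restricted, $\partial_xq>0$ and $1/\partial_xq$ is bounded by a polynomial in $|z|$;*

(c) *Assumption 2 holds with $\iota=0$, and the restricted prior is modified so that $\tau_h^r\sim\mathrm{Ga}(a_\tau,b_\tau)$, where $0<r\le1/(d+1)$.*

If $d\ge m$, then $\kappa<4(d+1)$, so $\bar\epsilon_n$ is polynomially smaller than $\epsilon_n$. Thus in every case covered by Theorem 2, ignoring the true ordering gives a faster rate than imposing it through (2). Part (c) gives a remedy that retains the ordering. For piecewise linear means it suffices to put the gamma prior on $\tau_h^{1/2}$.

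## 4. MIXTURES WITH A COMMON PRECISION

Wang & Dunson (2011) also describe the version of (1) in which all $\tau_h$ equal a single $\tau\sim\mathrm{Ga}(a_\tau,b_\tau)$. For this version the bias can be calculated. With $g_x'$ denoting the derivative in $y$, define

$$
K(x)=-\frac12\left\{g_x'(y_0)-\int g_t'(y_0)\,d\nu(t)\right\},\qquad J=\int K^2\,d\nu,\qquad \tau_n=\left\{\frac{nJ}{b_\tau p_*(1-p_*)}\right\}^{1/3}.
$$

When $\iota=0$ and $m=1$, the function $K$ is strictly increasing, so $J>0$.

THEOREM 4. *Suppose that Assumptions 1 and 2 hold with $\iota=0$ and $m=1$, and that the restricted prior has a common precision. Suppose also that $d\ge2$ or that $q$ is linear in $x$. Then, for every $\epsilon>0$ and every Borel set $B\subset[0,1]$,*

$$
\Pi_n(|\tau/\tau_n-1|>\epsilon)\to0,\qquad
\Pi_n\left(\left|\int_B[\tau_n\{p_*-F_x(y_0)\}-K(x)]\,d\nu(x)\right|>\epsilon\right)\to0 .
$$

Since $F_x(y_0)$ is monotone in $x$, it lies between its averages over intervals to the left and right of $x$. Hence, if $x$ is an atom of $\nu$ or an interior point of its support,

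$$
F_x(y_0)=p_*-K(x)/\tau_n+o(n^{-1/3})
$$

in posterior probability. If $K(x)\ne0$, equal-tailed credible intervals for $F_x(y_0)$ at any fixed level have coverage tending to zero. In example (4) with a uniform predictor, the median is zero for all $x$, but for $0<x<1$ the posterior gives

$$
F_x(0)=\frac12-\frac{x-1/2}{(2\pi)^{1/2}}\left(\frac{6\pi b_\tau}{n}\right)^{1/3}+o(n^{-1/3}).
$$

*Remark* 1. Theorem 4 and the lower bounds in Theorem 2 remain valid under the hyperpriors of Wang & Dunson (2011). In Lemma A3 one restricts the hyperparameters to a compact subset of the interior of their range, which costs a constant factor. The only other use of fixed hyperparameters is in Lemma A4, which these conclusions do not need.

## 5. FINITELY MANY PREDICTOR VALUES

With finitely many doses, random knots are unnecessary.

COROLLARY 1. *Let $\nu$ have finite support and let $k_h=k$ be fixed. Suppose that between any two consecutive support points some $b_l$ rises from zero to one. Then Theorem 2 with $\iota=0$ and Theorem 4 hold for every $d\ge1$, and Theorem 3(a) and (b) hold with $\bar\epsilon_n=n^{-1/2}$.*

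The effect is therefore already present with two groups. Under Assumptions 1 and 2, a single quadratic tangency of their distribution functions gives error $n^{-1/3+o(1)}$ with the restriction, and at most $n^{-1/2+o(1)}$ without it.

## APPENDIX

Positive constants $c$ and $C$ may change between occurrences. We write $E_f$ for expectation when $x\sim\nu$ and $y\mid x\sim f_x$, and $\|\cdot\|_1$ for the norm of $L_1(d\nu\,dy)$. With $\Pi$ the prior, let

$$
I_n(S)=\int_S\prod_{i=1}^n\frac{f_{x_i}(y_i)}{g_{x_i}(y_i)}\,d\Pi ,
$$

and let $I_n$ be the integral over the whole space. Then $\Pi_n(S)=I_n(S)/I_n$ and $E_gI_n(S)=\Pi(S)$. An event holds with high probability if its probability under $g$ tends to one.

*Proof of Theorem* 1. Let $\mathrm{He}$ be the Hermite polynomial satisfying $(\phi*\mathrm{He})(t)=t^{2m}$. It takes negative values. Choose a Schwartz probability density $\zeta$ with compactly supported Fourier transform such that $\gamma=-\int\zeta\,\mathrm{He}>0$. This can be done by squaring a real band-limited Schwartz function, normalizing it and concentrating it near a minimizer of $\mathrm{He}$. For $m=1$, $\mathrm{He}(t)=t^2-1$, so $\gamma$ can be arbitrarily close to one.

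Division of Fourier transforms gives a real Schwartz function $w$ with $w*\phi=\zeta$. It satisfies $\int w=1$ and $\int t^{2m}w(t)\,dt=-\gamma$. Define

$$
U(y)=\int_{-\infty}^{(y-y_0)/\sigma}w(t)\,dt,\qquad \Lambda_f(x)=\int U(y)f_x(y)\,dy .
$$

If $Y\sim N(\mu,s^2)$ with $s\ge\sigma$, the derivative of $EU(Y)$ in $\mu$ is $\sigma^{-1}E\zeta\{(Y'-y_0)/\sigma\}\ge0$, where $Y'\sim N(\mu,s^2-\sigma^2)$. Hence $\Lambda_f$ is nondecreasing for every $f\in\mathcal M_\sigma$.

For the truth, let $\Gamma(x,y)=-\partial_xG_x(y)$, which equals $\phi(z)\partial_xq/\partial_zq$ at $y=q(x,z)$. All derivatives of $\Gamma$ are bounded by Assumption 1, and

$$
\Lambda_g'(x)=\int w(t)\Gamma(x,y_0+\sigma t)\,dt .
$$

If $\iota=0$, Taylor's theorem and (3) give

$$
\Lambda_g'(x)=-\gamma\sigma^{2m}\,\partial_y^{2m}\Gamma(x,y_0)/(2m)!+O(\sigma^{2m+1}), \tag{A1}
$$

with $\partial_y^{2m}\Gamma(x,y_0)\ge c$. If $\iota=1$, they give $\Lambda_g'(x_0+\sigma t')=\sigma^{2m}\int w(t)P(t',t)\,dt+O(\sigma^{2m+1})$ for bounded $t'$. Here $P$ is a homogeneous polynomial of degree $2m$ and $P(0,t)$ is a positive multiple of $t^{2m}$, so the integral is negative for $|t'|\le t_0$, say. Thus $\Lambda_g'\le-c\sigma^{2m}$ on an interval $A$, where $A=[0,1]$ if $\iota=0$ and $A=[x_0-t_0\sigma,x_0+t_0\sigma]$ if $\iota=1$.

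Let $\bar x$ be the mean of $\nu$ conditional on $A$, and put $a(x)=1_A(x)(x-\bar x)/|A|$ and $T=a(x)U(y)$. Both $|A|$ and $\int a^2d\nu$ are of exact order $\sigma^\iota$. Since $E_fT=\int a(x)\{\Lambda_f(x)-\Lambda_f(\bar x)\}\,d\nu$, there is $c_0>0$ such that

$$
E_fT\ge0\quad(f\in\mathcal M_\sigma),\qquad E_gT\le-c_0\sigma^{2m+2\iota}. \tag{A2}
$$

As $U$ is bounded uniformly in $\sigma$, the Cauchy–Schwarz inequality gives, for every $f$,

$$
|E_fT-E_gT|\le(2E_fT^2+2E_gT^2)^{1/2}d_H(f,g)\le C\sigma^{\iota/2}d_H(f,g). \tag{A3}
$$

Combining (A2) and (A3) proves the theorem. $\square$

The first lemma converts a linear inequality into a bound on the marginal likelihood. Its proof uses a nonnegative statistic with expectation at most one throughout a model, as in testing with e-values (Grünwald et al., 2024).

LEMMA A1. *Let $T_n(x,y)$ be uniformly bounded, with $\mathrm{var}_g(T_n)\le v_n$ and $E_fT_n-E_gT_n\ge\Delta_n>0$ for all $f$ in a nonempty set $S_n$. If $\Delta_n/v_n\to0$ and $n\Delta_n^2/v_n\to\infty$, then*

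$$
I_n(S_n)\le\Pi(S_n)\exp[-\{1+o_P(1)\}n\Delta_n^2/(2v_n)].
$$

*Proof of Lemma* A1. Put $t=\Delta_n/v_n$ and $\varphi=1-t(T_n-E_gT_n-\Delta_n)$. Then $\varphi\to1$ uniformly and $E_f\varphi\le1$ on $S_n$. Hence $I_n(S_n)\prod_i\varphi(x_i,y_i)$ is nonnegative with expectation at most $\Pi(S_n)$.

Also $E_g(\varphi-1)=t\Delta_n$ and $E_g(\varphi-1)^2\le\{1+o(1)\}t\Delta_n$. Therefore $\sum_i\log\varphi(x_i,y_i)$ has mean at least $\{1+o(1)\}nt\Delta_n/2$ and variance $O(nt\Delta_n)$. The inequalities of Markov and Chebyshev finish the proof. $\square$

We next construct approximating mixtures. Correction to high order followed by moment matching is the strategy of Kruijer et al. (2010). Here the correction is made to the quantile curves, with a variable bandwidth, so that their monotonicity can be checked.

Write $a\lesssim b$ if $|a|\le(\log n)^Cb$ for large $n$, uniformly in $x\in[0,1]$ and $|z|\le2\log n$. The constant may depend on the orders of derivatives and on a fixed $\delta\in(0,1)$. Let $Z$ and $Z'$ be independent standard normal variables.

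Let $\xi$ be a fixed smooth function with compact support, and let $\theta$ be a smooth function depending on $n$, with $\sup|\theta|\to0$. Put $q^*(x,z)=q\{x,z+\theta(x)\xi(z)\}$, and let $g_x^*$ be the density of $q^*(x,Z)$. By a change of variables, uniformly at $y=q(x,z)$,

$$
g_x^*(y)/g_x(y)=1-\theta(x)(\xi\phi)'(z)/\phi(z)+O\{\theta(x)^2\}. \tag{A4}
$$

The bandwidth is $s(z)=\eta\ell(z)$, where $n^{-1}\le\eta\le n^{-\delta}$ and either

$$
\ell=1\qquad\text{or}\qquad \ell(z)=\{(z-z_0)^2+\rho^2\}^{1/2},\quad n^{-1}\le\rho\le1 .
$$

In both cases $\partial_z^j\ell\lesssim\ell^{1-j}$ and $\partial_z^j(\ell^2)\lesssim\min(1,\ell^{2-j})$.

Fix an integer $R>2/\delta$. For functions $u$ of $(x,z)$ define

$$
Du=-\frac1\phi\,\partial_z\!\left(\frac{\phi u}{\partial_zq^*}\right),\qquad M_j(u)=E(u+sZ')^j,\qquad \Psi(u)=\sum_{j=1}^{2R-1}\frac{D^{j-1}M_j(u)}{j!}.
$$

Set $u=\sum_{i=1}^R\eta^{2i}u_i$. Then $\Psi(u)$ is a polynomial in $\eta^2$, in which the coefficient of $\eta^{2i}$ $(i\le R)$ is $u_i$ plus an expression in $u_1,\ldots,u_{i-1}$. Define the $u_i$ recursively to make these coefficients zero, and put $\tilde q=q^*+u$. In particular, $u_1=-D(\ell^2)/2$.

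By induction, $u_i$ is a fixed linear combination of products

$$
z^{a}\prod_{l=1}^{i}\partial_z^{a_l}(\ell^2)\prod_l\partial_z^{a'_l}(1/\partial_zq^*),\qquad \sum_la_l+\sum_la'_l\le2i-1. \tag{A5}
$$

Indeed, consider a term of order $\eta^{2i}$ in $M_j(u)$ with $j'$ factors $s^2$ and $j-2j'$ factors from $u$. It carries at most $2(i-j')-(j-2j')=2i-j$ derivatives, and $D^{j-1}$ adds at most $j-1$. It follows that

$$
u\lesssim\eta^2\ell,\qquad \partial_z^ju\lesssim\eta^2,\qquad D\Psi(u)\lesssim\eta^{2R+2}. \tag{A6}
$$

LEMMA A2. *Suppose that $e(x,z)$ satisfies $\partial_z^je\lesssim e_n$ for each $j\ge0$, where $n^{-1}\le e_n\le\inf s$. There are $N\lesssim n^\delta/\eta$ points $z_h\in[-\log n,\log n]$ and probabilities $\bar p_h$, not depending on $x$, with the following property. The normal mixture $\bar f$ with weights $\bar p_h$, means $(\tilde q+e)(x,z_h)$ and standard deviations $s(z_h)$ satisfies*

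$$
\|\bar f-f^\dagger\|_1\le n^{-3},\qquad \sup_{x,y}|f^\dagger_x(y)/g^*_x(y)-1|\lesssim e_n,
$$

*for some conditional density $f^\dagger$.*

*Proof of Lemma* A2. Fix $x$; all bounds are uniform in it. Let $\chi(z)=\chi_0(z/\log n)$, where $\chi_0$ is smooth, equals one on $[-1,1]$ and is supported in $(-2,2)$. For $|z'|\le\log n$, put $v=\chi\cdot(u+e+sz')$. By (A6), $\partial_z^jv\lesssim\eta\ell^{1-j}$. Thus, for $0\le t\le1$,

$$
\partial_z(q^*+tv)\ge\partial_zq^*/2,\qquad \partial_z^j\{1/\partial_z(q^*+tv)\}\lesssim\ell^{-j}.
$$

Let $D_t$ be defined as $D$ with $q^*+tv$ in place of $q^*$. For smooth compactly supported $\psi$ with $|\psi|\le1$, Taylor's theorem and integration by parts give

$$
E\psi(q^*+v)=\sum_{j=0}^{2R-1}\frac{E\{\psi(q^*)D^j(v^j)\}}{j!}+\int_0^1\frac{(1-t)^{2R-1}}{(2R-1)!}E\{\psi(q^*+tv)D_t^{2R}(v^{2R})\}\,dt,
$$

where functions are evaluated at $Z$. Since $v^{2R}\lesssim(\eta\ell)^{2R}$ and each derivative costs a factor $\lesssim\ell^{-1}$, the remainder is $\lesssim\eta^{2R}\le n^{-4}$.

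Now average over $z'=Z'$. The events $|Z|>\log n$ and $|Z'|>\log n$ contribute less than any power of $n^{-1}$ to the left side. The same is true of the finite sum, whose terms are polynomials in $z'$ with coefficients $\lesssim1$. On $|z|\le\log n$ the averaged terms with $j\ge1$ sum to $Q=D\Psi(u+e)$. Every term of $Q-D\Psi(u)$ contains $e$ or one of its derivatives, so $Q\lesssim e_n$ by (A6).

Put $Q=0$ for $|z|>\log n$. Since $ED^j(v^j)=0$ for $j\ge1$, the mean $EQ(Z)$ is smaller than any power of $n^{-1}$. Define $f^\dagger_x(y)=g_x^*(y)\{1+Q(z)-EQ(Z)\}$ at $y=q^*(x,z)$. Taking the supremum over $\psi$ shows that the $L_1$ distance between $f_x^\dagger$ and the density of $(\tilde q+e)(x,Z)+s(Z)Z'$ is $\lesssim n^{-4}$.

It remains to discretize $Z$. Regard the normal density with mean $(\tilde q+e)(x,z)$ and standard deviation $s(z)$ as an $L_1$-valued function of $z$. Derivatives of order $j\ge1$ of the mean and standard deviation are $\lesssim s^{1-j}$. By the chain rule, the $j$th derivative of the density therefore has norm $\lesssim s^{-j}$.

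Partition $[-\log n,\log n]$ into intervals, each of length at most $n^{-\delta}$ times the infimum of $s$ on it. Since $|s'|\le\eta$, at most $1+Cn^\delta\int_{|z|\le\log n}dz/s\lesssim n^\delta/\eta$ intervals are needed. On each, use the $R$-point Gaussian quadrature rule for the weight $\phi$, which has positive weights and is exact for degrees below $2R$. The total error is $\lesssim n^{-2R\delta}\le n^{-4}$. Normalizing the weights changes the mixture negligibly. $\square$

In the next two lemmas $\tau_h^r$ has the gamma distribution, with $0<r\le1$.

LEMMA A3. *In the preceding construction, let $k\le n$ and $n^{-1}\le e_n\le\inf s$. Suppose that*

(i) *$k^{-(d+1)}\partial_z^j\partial_x^{d+1}\tilde q\lesssim e_n$ for each $j\ge0$;*

(ii) *if the prior is restricted, $\partial_x\tilde q>0$ and $|\partial_x^2\tilde q|=o(k)\,\partial_x\tilde q$, uniformly in $x$ and $|z|\le\log n$.*

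*Then, for some $C$,*

$$
-\log I_n\le b_\tau\Sigma_n+Nk(\log n)^C+\{1+o_P(1)\}nL_n^2/2,
$$

*where $\Sigma_n=\sum_{h\le N}s(z_h)^{-2r}$ and $L_n=\{E_g(g^*/g-1)^2\}^{1/2}+(\log n)^C(e_n+n^{-1/2})$. For a common gamma precision and $\ell=1$, the bound holds with $\Sigma_n=\eta^{-2}$.*

*Proof of Lemma* A3. There are linear functionals $\lambda_l$, dual to the B-splines, such that $|\lambda_l\mu|\le C\sup|\mu|$, where the supremum is over the support of $B_l$ and $C$ depends only on $d$ (Schumaker, 2007, Theorem 4.41). The operator $\mathcal Q\mu=\sum_l(\lambda_l\mu)B_l$ is local and reproduces polynomials of degree $d$. Hence $\sup|\mathcal Q\mu-\mu|\le Ck^{-(d+1)}\sup|\mu^{(d+1)}|$. Apply $\mathcal Q$ in the variable $x$. It commutes with $\partial_z$, so by (i) Lemma A2 applies to $e=\mathcal Q\tilde q-\tilde q$. The means of $\bar f$ then have the form (2), with coefficients $\lesssim1$.

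Suppose (ii) holds, and let $\mu=\tilde q(\cdot,z_h)$. On the union of the supports of $B_{l-1}$ and $B_l$, the function $\mu$ differs from its tangent at a point $x'$ of that union by $o(1)\mu'(x')/k$. The B-spline coefficients of the tangent are its values at the knot averages, which are at least $1/(dk)$ apart. Thus the coefficient $\lambda_l\mu-\lambda_{l-1}\mu$ of $b_l$ is positive.

Consider the prior event that, for all $h\le N$, we have $k_h=k$ and the variables $V_h$, $\beta_{hl}$ and $\tau_h$ are within $n^{-10}$ of the values representing $\bar f$. The target precisions lie in $[1,n^4]$, so on this event $\|f-\bar f\|_1\le n^{-3}$. Multiplying the probabilities, the set $S=\{f:\|f-f^\dagger\|_1\le2n^{-3}\}$ satisfies

$$
\log\Pi(S)\ge-b_\tau\Sigma_n-Nk(\log n)^C .
$$

Since $f^\dagger/g\to1$ uniformly, for $f\in S$ the probability under $g$ that $f<(1-1/n)f^\dagger$ at one observation is at most $2n\|f-f^\dagger\|_1\le4n^{-2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-8/n$, half the prior mass of $S$ has $f\ge(1-1/n)f^\dagger$ at all $n$ observations. In that case

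$$
I_n\ge\frac{\Pi(S)}8\prod_{i=1}^n\frac{f^\dagger_{x_i}(y_i)}{g_{x_i}(y_i)} .
$$

The logarithm of the product has mean at least $-\{1+o(1)\}nL_n^2/2$ and variance $O(nL_n^2)$. As $nL_n^2\to\infty$, Chebyshev's inequality completes the proof. $\square$

The last lemma uses a stick-breaking sieve of the kind in Shen et al. (2013).

LEMMA A4. *Let $0<t\le1/2$. If, for every $\delta>0$, $\log I_n\ge-n^{1-2t+\delta}$ with high probability, then $\Pi_n\{d_H(f,g)>n^{-t+\delta}\}\to0$ for every $\delta>0$.*

*Proof of Lemma* A4. Take $\delta<t$ and $N'=\lceil n^{1-2t+\delta}\rceil$. Let $\mathcal F$ be the set on which

$$
\sum_{h>N'}p_h\le n^{-2},\qquad \sum_{h\le N'}k_h\le C_1N',\qquad |\beta_{hl}|\le n,\quad e^{-n}\le\tau_h\le n^{1/r}\quad(h\le N').
$$

The first condition fails with prior probability at most $n^2\{\alpha/(1+\alpha)\}^{N'}$. For large $C_1$ the second fails with probability at most $e^{-N'}$, and given the second the others fail with probability at most $CN'e^{-cn}$. Thus $\Pi(\mathcal F^c)\le e^{-cN'}$, and the hypothesis with $\delta/2$ gives $\Pi_n(\mathcal F^c)\to0$.

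Round the weights, coefficients and log precisions to a grid whose mesh is a sufficiently large power of $n^{-1}$. This covers $\mathcal F$ by $\exp(CN'\log n)$ balls of $L_1$ radius $n^{-1}$, and hence of Hellinger radius $n^{-1/2}$.

For any $f_1$ there is a test of $g$ against $\{f:d_H(f,f_1)\le d_H(g,f_1)/2\}$ with both error probabilities at most $\exp\{-cn\,d_H^2(g,f_1)\}$ (Ghosal et al., 2000, § 7). Since $N'\log n=o(n^{1-2t+2\delta})$, combining these tests gives a test of $g$ against $\{f\in\mathcal F:d_H(f,g)>n^{-t+\delta}\}$ with errors at most $\exp(-cn^{1-2t+2\delta})$. The contribution of that set to $I_n$ is therefore $O_P\{\exp(-cn^{1-2t+2\delta})\}=o_P(I_n)$. $\square$

*Proof of Theorem* 2. We first construct increasing curves. Let $\rho\to0$ polynomially, $\eta=n^{-\delta}$ with $\delta$ small, $\ell=\{(z-z_0)^2+\rho^2\}^{1/2}$ and $\Omega=\omega+\rho$. Take $\xi\ge0$ equal to one near $z_0$, and

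$$
\theta(x)=\rho^{2m}x\quad(\iota=0),\qquad \theta(x)=\rho^{2m+1}\theta_0\{(x-x_0)/\rho\}\quad(\iota=1).
$$

Here $\theta_0$ is smooth and compactly supported, $\theta_0'>0$ on $[-1,1]$, and $\sup|\theta_0'|$ is a sufficiently small constant. By (A4), $E_g(g^*/g-1)^2\le C\int\theta^2d\nu\le C\rho^\kappa$.

With $z^*=z+\theta\xi=z+O(\rho^2)$, we have

$$
\partial_xq^*(x,z)=(\partial_xq)(x,z^*)+\theta'(x)\xi(z)(\partial_zq)(x,z^*).
$$

If $\omega\le\rho$, the first term is nonnegative and the second is at least $c\rho^{2m}$. If $\omega>\rho$, the first term is at least $\omega^{2m}/(\log n)^C$ by (3). On the support of $\xi$ it is then at least $c\rho^{2m}$, which exceeds twice any negative part of the second term by the choice of $\theta_0$. Hence $\Omega^{2m}\lesssim\partial_xq^*$.

By (3), the derivatives of $\partial_xq$ of order below $2m$ vanish where $\omega=0$. Taylor's theorem gives $\partial_z^j\partial_x^iq\lesssim\Omega^{2m-j+\iota(1-i)}$ for $i\ge1$. Every term of $\partial_x^iq^*-(\partial_x^iq)(x,z^*)$ contains derivatives of $\theta$, of total order between $1$ and $i$, and $\theta^{(i)}=O\{\rho^{2m+\iota(1-i)}\}$. Therefore

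$$
\partial_z^j\partial_x^iq^*\lesssim\Omega^{2m-j}\rho^{\iota(1-i)},\qquad \partial_z^j\partial_x^iq^*\lesssim1+\rho^{2m+\iota(1-i)}\qquad(i\ge1,\ j\ge0). \tag{A7}
$$

The second bound extends to $\tilde q$ by (A5) and Leibniz's rule.

Now differentiate a product (A5) once in $x$. The differentiated factor is $\lesssim\Omega^{2m-a'_l-1}$ by (A7). Since $\ell\le\Omega$, the factors involving $\ell^2$ are together $\lesssim\Omega^{2i-\sum a_l}$, and the others are $\lesssim1$. The count in (A5) makes the result $\lesssim\Omega^{2m}$. By (A7), a second differentiation costs at most a further factor $\lesssim\rho^{-\iota}$. Thus $\partial_xu\lesssim\eta^2\Omega^{2m}$ and $\partial_x^2u\lesssim\eta^2\Omega^{2m}\rho^{-\iota}$. As $\eta$ is polynomially small,

$$
\Omega^{2m}\lesssim\partial_x\tilde q,\qquad \partial_x^2\tilde q\lesssim\rho^{-\iota}\partial_x\tilde q,\qquad \partial_z^j\partial_x^{d+1}\tilde q\lesssim1+\rho^{2m-\iota d}. \tag{A8}
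$$

Choose $\rho=n^{-1/(\kappa+2)}$, $k=\lceil\rho^{-2}\rceil$ and $e_n=\rho^{\kappa/2}=\epsilon_n$, so that $e_n\le\eta\rho$ for small $\delta$. Since $d\ge m$, we have $k^{-(d+1)}(1+\rho^{2m-\iota d})\le2\rho^{2m+2}\le2e_n$. By (A8), Lemma A3 applies, with $N\lesssim n^{2\delta}$, $\Sigma_n\lesssim n^{4\delta}\rho^{-2}$ and $nL_n^2\lesssim n\rho^\kappa=\rho^{-2}$. As $\delta$ is arbitrary, for every $\delta>0$, with high probability,

$$
\log I_n\ge-n^\delta\rho^{-2}=-n^{1+\delta}\epsilon_n^2. \tag{A9}
$$

Lemma A4 gives the upper bound in (a). The upper bound in (b) follows from $|\Theta(f)|\le2d_H(f,g)$.

For the lower bounds, put $\sigma=\rho n^{-\delta}$ with $\delta$ small. Let $S$ be the event that the components with $\tau_h>\sigma^{-2}$ have total weight at most $n^{-2}$. By Markov's inequality, $\Pi(S^c)\le Cn^2\exp(-b_\tau\sigma^{-2}/2)$. It follows from (A9) that $\Pi_n(S^c)\le n^{-2}$ with high probability.

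By (A2), $E_fT\ge-Cn^{-2}$ for $f\in S$, and by linearity the same holds for $\hat f$ with high probability. Since $n^{-2}=o(\sigma^{2m+2\iota})$, (A2) and (A3) give $d_H(f,g)\ge c\sigma^{\kappa/2}=cn^{-\delta\kappa/2}\epsilon_n$ for these densities. This proves (a).

For (b), $a(x)=x-\bar x$. Let $T'=T-a(x)1(y>y_0)$, so that $E_fT'=E_fT-\Theta(f)$. Since $g$ is bounded and $U(y)-1(y>y_0)$ decays rapidly in $|y-y_0|/\sigma$, we have $\mathrm{var}_g(T')\le C\sigma$. On $S'=S\cap\{\Theta(f)\le c_0\sigma^{2m}/2\}$, (A2) gives $E_fT'-E_gT'\ge c_0\sigma^{2m}/3$. By Lemma A1, with high probability,

$$
\log I_n(S')\le-cn\sigma^{4m-1}=-cn^{-(4m-1)\delta}\rho^{-3}.
$$

For small $\delta$, comparison with (A9) gives $\Pi_n(S')\to0$. Since $\sigma^{2m}=n^{-2m\delta}\epsilon_n$, this proves (b). $\square$

*Proof of Theorem* 3. Take $\eta=n^{-\delta}$, $k=\lceil n^{1/(2d+3)}\rceil$ and $e_n=\bar\epsilon_n$, with $\delta$ small.

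For (a) and (b), take $\theta=0$ and $\ell=1$. All derivatives of $u$ are $\lesssim\eta^2$, so condition (i) of Lemma A3 holds, and condition (ii) holds in case (b). Also $\Sigma_n\lesssim n^{4\delta}$.

For (c), use the construction leading to (A8), with $\iota=0$ and $\rho^{2m}=\bar\epsilon_n$. Both conditions follow from (A8), and

$$
\Sigma_n\le N(\eta\rho)^{-2r}\lesssim n^{4\delta}\bar\epsilon_n^{-1/(d+1)}=n^{1+4\delta}\bar\epsilon_n^2 .
$$

In all three cases $Nk\lesssim n^{1+2\delta}\bar\epsilon_n^2$ and $L_n\lesssim\bar\epsilon_n$. Lemmas A3 and A4 give the result. $\square$

*Proof of Theorem* 4. Put $a_0(x)=\partial_z^2\partial_xq/\{2(\partial_zq)^2\}$, evaluated at $(x,z_0)$. By (3), $a_0\ge c$, and the expression for $\Gamma$ gives

$$
K'(x)=\partial_y^2\Gamma(x,y_0)/2=\phi(z_0)a_0(x)/\partial_zq(x,z_0).
$$

We first bound $I_n$ from below. Fix $\epsilon>0$. By smoothing the function $\min\{t/p_*,(1-t)/(1-p_*)\}$, choose a smooth $\psi\ge0$ with compact support in $(0,1)$ such that

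$$
\psi(p_*)=1,\qquad \int_0^1\psi'(t)^2\,dt\le\frac{1+\epsilon}{p_*(1-p_*)} .
$$

Use the construction with $\ell=1$, $\eta=\sigma=\tau_n^{-1/2}$, $\delta=1/50$, $\xi=(\psi\circ\Phi)/\phi$ and $\theta=(1+\epsilon)\sigma^2K$. Up to a remainder which, with each of its derivatives, is $\lesssim\sigma^4$,

$$
\tilde q=q+(1+\epsilon)\sigma^2K\xi\,\partial_zq-\frac{\sigma^2}{2}\left\{\frac z{\partial_zq}+\frac{\partial_z^2q}{(\partial_zq)^2}\right\}.
$$

At $z=z_0$ we have $\partial_z\partial_xq=0$, so the derivatives in $x$ of the last two terms are $(1+\epsilon)\sigma^2a_0$ and $-\sigma^2a_0$. Consequently

$$
\partial_x\tilde q-\partial_xq-\epsilon\sigma^2a_0\lesssim\sigma^2|z-z_0|+\sigma^4\lesssim\sigma\{(z-z_0)^2+\sigma^2\}.
$$

Together with (3), this gives $(z-z_0)^2+\sigma^2\lesssim\partial_x\tilde q$. Also $\partial_x^2\tilde q\lesssim(z-z_0)^2+\sigma^2$, so condition (ii) of Lemma A3 holds with $k=\lceil\sigma^{-3/4}\rceil$. Condition (i) holds with $e_n=\sigma^{9/4}$ if $d\ge2$. It also holds if $d=1$ and $q$ is linear in $x$, because then $\partial_z^j\partial_x^2\tilde q\lesssim\sigma^2$.

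Since $\sigma$ is of order $n^{-1/6}$, we have $Nk(\log n)^C=o(\tau_n)$. By (A4),

$$
\frac{nL_n^2}2\le\{(1+\epsilon)^3+o(1)\}\frac{n\sigma^4J}{2p_*(1-p_*)}=\{(1+\epsilon)^3+o(1)\}\frac{b_\tau\tau_n}2 .
$$

As $\Sigma_n=\tau_n$ and $\epsilon$ is arbitrary, Lemma A3 yields

$$
-\log I_n/(b_\tau\tau_n)\le3/2+o_P(1). \tag{A10}
$$

For the upper bounds, fix $0\le t_1<t_2$, $t\ge0$, $\epsilon>0$ and $a=\pm1_B$. Let $S$ be the set on which $t_1\le\tau/\tau_n\le t_2$ and, if $t>0$, also

$$
\tau_n\int a(x)\{p_*-F_x(y_0)\}\,d\nu\ge\int aK\,d\nu+\epsilon .
$$

Define $U$ with $\sigma^{-2}=t_2\tau_n$, so that $S\subset\mathcal M_\sigma$, and put

$$
T_n=K(x)\{U(y)-1+p_*\}+t\,a(x)\{1(y>y_0)-1+p_*\}.
$$

Because $K$ is increasing and centred, $\int K\Lambda_f\,d\nu\ge0$ on $S$. By (A1), $\int K\Lambda_g\,d\nu=-\gamma\sigma^2J+O(\sigma^3)$. Hence, uniformly on $S$,

$$
\tau_n(E_fT_n-E_gT_n)\ge\Delta+o(1),\qquad \Delta=\gamma J/t_2+t\left(\int aK\,d\nu+\epsilon\right).
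$$

By dominated convergence, $\mathrm{var}_g(T_n)\to p_*(1-p_*)\int(K+ta)^2d\nu$. For small $t$ this limit and $\Delta$ are positive. Lemma A1 and the tail of the gamma distribution then give

$$
-\frac{\log I_n(S)}{b_\tau\tau_n}\ge t_1+\frac{\Delta^2}{2J\int(K+ta)^2\,d\nu}+o_P(1). \tag{A11}
$$

By (A10), $\Pi_n(S)\to0$ whenever the constant on the right exceeds $3/2$.

With $t=0$ this constant is $t_1+\gamma^2/(2t_2^2)$. The function $v+1/(2v^2)$ has its unique minimum $3/2$ on $(0,\infty)$ at $v=1$. Taking $\gamma$ close to one, we can therefore cover $[0,2]$, less any neighbourhood of $1$, by finitely many intervals $[t_1,t_2]$ for which the constant exceeds $3/2$. For $\tau\ge2\tau_n$, the gamma tail and (A10) suffice. This proves the first assertion.

At $t_1=t_2=\gamma=1$, the constant in (A11) is $3/2+t\epsilon/J+O(t^2)$. Fix a small $t>0$ for which it exceeds $3/2$. By continuity it still does so for some $t_1<1<t_2$ and an admissible $\gamma$ close to one. Applying this with both signs of $a$, and using the first assertion, proves the second. $\square$

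*Proof of Corollary* 1. Apply Lemma A2 with $e=0$ and $e_n=n^{-1}$. Each curve $\tilde q(\cdot,z_h)$ is matched exactly on the support of $\nu$ by a function (2). The intercept is its first value, and each successive increment is assigned to a basis function that rises between the two corresponding support points. These coefficients are nonnegative if $\partial_x\tilde q\ge0$.

Thus Lemma A3 holds with fixed $k$ and $e_n=n^{-1}$, with (i) omitted and (ii) replaced by $\partial_x\tilde q\ge0$. The conditions on $d$ were used only to verify (i), so the proofs of Theorems 2 and 4 apply. In Theorem 3(a) and (b), Lemma A3 now gives $\log I_n\ge-n^{5\delta}$ with high probability, and Lemma A4 applies with $t=1/2$. $\square$
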